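\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\sep}{sep}
\def\sev{\lambda_\star}
\def\sr{\varrho}
\def\toi{\to\infty}
\def\eps{\varepsilon}
\def\rt{\emptyset}

\begin{document}
\begin{center}
  \textbf{\large Cutoff for random reversible Markov matrices\\
    with a tunable spectral gap}\\[1.5ex]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Fix $p>0$, add $c/n$ to every entry of the adjacency matrix of a
  $\mathrm G(n,p/n)$ random graph, and normalize the rows.  Chi showed
  that $c$ tunes the spectral gap of the resulting Markov matrix.  We
  ask whether it also tunes the time the chain needs to mix.  For fixed
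  $c>0$, the worst-case total variation distance after $t$ steps is
  shown to be $\exp\{-ct(\log n)^{-1/t}\}+o(1)$ in probability,
  uniformly in $t$.  Thus there is a cutoff, with a Gumbel profile, at
  a time asymptotic to $\log\log n/\log\log\log n$, whatever $c$ and
  $p$ are.  Separation has a cutoff at twice that time.  If $c=c_n$ is
  bounded, the total variation cutoff persists when
  $c\log\log n\toi$ and disappears when $c\log\log n$ is bounded.
  Finally, for fixed $c$ and $\log\log n\ll t\ll\log n$, the distance
  is $(\theta+o(1))^t$, and the constant $\theta$ equals the tuned
  value $1/\sqrt{1+c}$ if and only if $p\le\sqrt{1+c}$.
\end{abstract}

\section{Introduction} \label{s:intro}
Random Markov matrices are a convenient source of dependent data, and
for that use one wants to prescribe how quickly the chain forgets its
initial state.  Chi \cite{chi} formulated this as the problem of
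prescribing the spectral gap and proposed the following solution.  Let
$A_n$ be the adjacency matrix of an Erd\H{o}s-R\'enyi graph
$G\sim\mathrm G(n,p/n)$, let $d(v)$ be the degree of $v$, and let $J_n$
be the $n\times n$ matrix with all entries $1/n$.  For $c>0$, put
\begin{align*}
  M_n=D_n^{-1}(cJ_n+A_n),\qquad D_n=\mathrm{diag}(c+d(v)).
\end{align*}
From $v$, the chain \emph{jumps} to a uniformly chosen vertex with
probability $c/(c+d(v))$, and otherwise moves to a uniformly chosen
neighbor.  It is reversible relative to $\pi(v)\propto c+d(v)$.  Write
$\sev(M_n)$ for the largest modulus of an eigenvalue other than 1, and
\begin{align*}
  \tau_c=1/\sqrt{1+c},\qquad k_p=\lfloor p\rfloor+1.
\end{align*}
By \cite{chi}, for fixed $c$ and $p$, $\sev(M_n)$ is asymptotically
between $\tau_c$ and $\tau_{c/k_p}$, and the support of the limiting
spectral distribution ends at $\tau_c$ for every $p$.

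This note asks what the tuning does to the chain itself.  How long does
the chain take to mix, and is $\tau_c$ the rate at which it does so?  We
measure mixing by the total variation and separation distances
\begin{align*}
  \Delta_n(t)=\max_v\|M_n^t(v,\cdot)-\pi\|_{\rm TV},\qquad
  \sep_n(t)=\max_{u,v}\,[1-M_n^t(u,v)/\pi(v)].
\end{align*}
Both are nonincreasing in $t$.  A distance has a cutoff at $t_n$ if, for
each $\eps\in(0,1)$, it tends to 1 at time $(1-\eps)t_n$ and to 0 at
time $(1+\eps)t_n$, in probability.

The same chain was introduced on general graphs, as the random walk
with jumps, by Avrachenkov, Ribeiro and Towsley \cite{art}, and its
relaxation time was studied in \cite{ab}.  For fixed $c$ and $p$, the
spectral gap places the mixing time between a constant and $O(\log n)$.
The bound on the Dobrushin coefficient in \cite{ab} improves the upper
estimate to the order of the maximum degree, $\log n/\log\log n$.  We
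know of no sharper result, and the two nearest models point in
different directions.  Without jumps, the walk on the giant component
mixes in time of order $\log^2n$ from the worst vertex \cite{fr,bkw} and
has a cutoff at a time of order $\log n$ from a typical one \cite{blps}.
With a constant jump probability $\alpha$, as in PageRank, the total
variation distance is at most $(1-\alpha)^t$.  On sparse random
digraphs, Caputo and Quattropani \cite{cq} showed that when such jumps
are the faster of the two mixing mechanisms, the decay is exponential
and there is no cutoff; see also \cite{vs}.

For $M_n$, the jumps create a cutoff of their own.  A simple example
indicates where.  Suppose $G$ has a component that is a complete
$m$-ary tree of depth $t$, with $m$ large.  From its root, the chain
avoids jumping for $t$ steps with probability about $e^{-ct/m}$.  Such a
component exists as long as $m^t$ is somewhat smaller than $\log n$,
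which allows $m\approx(\log n)^{1/t}$.  Our main result says that,
asymptotically, no vertex of $G$ is worse than this root.  Since $c$ is
the tuning parameter, we let it depend on $n$, subject to
\begin{align} \label{e:c}
  c\ell\toi,\qquad \log(1+c)=o(\sqrt\ell),\qquad
  \text{where } \ell=\log\log n.
\end{align}
Every constant $c>0$ satisfies \eqref{e:c}.  Define $b=b_n>1$, $t_n$
and $w_n$ by
\begin{align*}
  b\log b=c\ell,\qquad t_n=b/c=\ell/\log b,\qquad w_n=t_n/\log b.
\end{align*}

\begin{theorem} \label{t:cutoff}
  Fix $p>0$ and let $c=c_n$ satisfy \eqref{e:c}.  Then, in probability
  as $n\toi$,
  \begin{align*}
    \sup_{t\ge1}\big|\Delta_n(t)-\exp\{-ct(\log n)^{-1/t}\}\big|\to0,
    \qquad
    \sup_{t\ge1}\big|\sep_n(t)-\exp\{-ct(\log n)^{-2/t}\}\big|\to0.
  \end{align*}
  Equivalently, for each $x\in\mathbb R$ and
  $t=\lfloor t_n+xw_n\rfloor$, in probability,
  \begin{align} \label{e:profile}
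    \Delta_n(t)\to\exp(-e^x),\qquad \sep_n(2t)\to\exp(-2e^x).
  \end{align}
\end{theorem}

For fixed $c$, we have $t_n\sim\ell/\log\ell$ and
$w_n\sim\ell/(\log\ell)^2$.  The parameter $p$ has no effect, even
across the emergence of the giant component, and multiplying $c$ by a
constant moves the cutoff only by $O(w_n)$.  To alter the leading term,
$c$ has to vary with $n$: if $c=\ell^\alpha$ with $\alpha>-1$, then
$t_n\sim\ell/[(1+\alpha)\log\ell]$.  The ratio 2 between the two cutoff
times is the largest a reversible chain can have, and in general
neither kind of cutoff implies the other \cite{hlp}.

The main step toward Theorem \ref{t:cutoff} is taken in Section
\ref{s:upper}, where we bound the probability of avoiding a jump,
uniformly over the initial vertex.  As in the entropic approach to
cutoff \cite{blps,bcs}, we weigh the probability of a path against the
number of available paths.  Here that number is controlled by showing
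that a surviving walk is, with high probability, confined to roughly
$\log n$ vertices.  In Section \ref{s:conv} we finish the proof and show
that there is no total variation cutoff when $c\ell$ is bounded.  The
last two sections concern the rate of decay after the cutoff, for fixed
$c$ and $p$.  Section \ref{s:tree} defines a constant $\theta$ in terms
of a Galton-Watson tree and shows that $\theta=\tau_c$ for
$p\le\sqrt{1+c}$, while $\theta>\tau_c$ otherwise.  Section \ref{s:rate}
shows that $\Delta_n(t)^{1/t}\to\theta$ for $\ell\ll t\ll\log n$, and
that for $p\le\sqrt{1+c}$ the mixing time in every $L^q$, $q>1$, is of
order $\log n$ and is tuned by $c$.

\subsection{Notation}
We write w.h.p.\ for ``with probability tending to 1'', and $C$ for
constants independent of $n$ whose values may change.  A path is a
sequence of successively adjacent vertices, repetitions allowed.  It is
nonbacktracking if no step reverses the previous one.  The ball
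$G_{t,v}$ is the subgraph induced by the vertices within distance $t$ of
$v$, and $|F|$ is the number of vertices of a graph $F$.  Put
$a(v)=c+d(v)$ and $c_0=\min(c,1)$, and let $\bar a$ be the average of
$a$ over $G$.

For a locally finite graph $F$, let $K_F(u,v)=1/a(u)$ if $u$ and $v$ are
adjacent and $K_F(u,v)=0$ otherwise, degrees being taken in $F$.  This
is the kernel of the chain killed at its first jump.  Its survival
probability is $S_t(F,v)=\sum_uK_F^t(v,u)$.  Put $K_n=K_G$ and
$S_t^*=\max_vS_t(G,v)$.  Given $G$, let $\sigma_v\ge1$ be the step at
which the chain started from $v$ first jumps, so that
$\pr\{\sigma_v>t\}=S_t(G,v)$.  A prime, as in $\sigma'_v$, refers to an
independent chain on the same graph.  Denote the spectral radius by
$\sr$.  Since $S_t^*$ is the maximum row sum norm of $K_n^t$,
\begin{align} \label{e:submult}
  S_{s+t}^*\le S_s^*S_t^*,\qquad \sr(K_n)^t\le S_t^*.
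\end{align}

We use the following results of \cite{chi} (Eq.~(2), Theorem 1,
Proposition 2 and Lemma 4 of the arXiv version).
\begin{itemize}
\item[(C1)] For every $c>0$, $\sev(M_n)\le\sr(K_n)$.
\item[(C2)] For fixed $c,p,\eps>0$, w.h.p.\ $\sev(M_n)\ge\tau_c-\eps$
  and $\sr(K_n)\le\tau_{c/k_p}$.
\item[(C3)] If a finite connected graph $F$ is a tree or is unicyclic,
  then $\sr(K_F)<\tau_c$.
\end{itemize}
We also use the standard bounds (\cite{lp}, Section 12.2)
\begin{align} \label{e:standard}
  \Delta_n(t)\ge\tfrac12\sev(M_n)^t,\qquad
  |M_n^t(u,v)/\pi(v)-1|\le\sev(M_n)^t/\min\pi.
\end{align}

\section{Upper bound of survival probability} \label{s:upper}
Assume \eqref{e:c}.  Then $b\toi$ and $\log b=o(\sqrt\ell)$.  It follows
that $\sqrt\ell\ll t_n\ll\ell$, that $w_n=o(t_n)$, and that both
$w_n=\ell/(\log b)^2$ and $cw_n=b/\log b$ tend to infinity.  Hence the
integer $N=\lceil\sqrt{w_n/c_0}\,\rceil$ satisfies
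\begin{align} \label{e:N}
  c_0N\toi,\qquad N=o(w_n),\qquad N\log b=o(t_n).
\end{align}
Put $R=\lceil\ell^2\rceil$.  Given a constant $L$, call a graph on $n$
vertices \emph{good} if
\begin{itemize}
\item[(G1)] $\sum_{u\in U}d(u)\le L\max(|U|,\log n)$ for every connected
  set $U$ of vertices, and
\item[(G2)] every ball of radius at most $2R$ is a tree or is unicyclic.
\end{itemize}
Nothing else about the graph is needed for the upper bound.

\begin{prop} \label{p:upper}
  Fix $L$ and assume \eqref{e:c}.  Along any sequence of good graphs
  with $n\toi$, for each $x\in\mathbb R$,
  \begin{align}
    \limsup\ \max_v\pr\{\sigma_v>t_n+xw_n\}&\le\exp(-e^x),
    \label{e:one}\\
    \limsup\ \max_{u,v}\pr\{\sigma_u+\sigma'_v>2t_n+2xw_n\}
    &\le\exp(-2e^x). \label{e:two}
  \end{align}
\end{prop}

\begin{lemma} \label{l:good}
  For each $p>0$ there is $L$ such that $G\sim\mathrm G(n,p/n)$ is good
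  w.h.p.
\end{lemma}
\begin{proof}
  The expected number of subtrees of $G$ with $m$ vertices is
  $\binom nm m^{m-2}(p/n)^{m-1}\le(n/p)(ep)^m$.  Given that such a tree
  is present, the number $Y$ of other edges touching it is
  stochastically smaller than a binomial variable with parameters $mn$
  and $p/n$, so $\mean e^Y\le e^{2pm}$.  The degrees of its vertices sum
  to at most $2m+2Y$, so a violation of (G1) requires
  $Y\ge(L-2)(m+\log n)/4$.  Thus (G1) fails with probability at most
  \begin{align*}
    \sum_{m\ge1}(n/p)(pe^{1+2p})^m\,e^{-(L-2)(m+\log n)/4},
  \end{align*}
  which tends to 0 if $L$ is large.  If (G2) fails, some ball has two
  edges outside its breadth-first spanning tree.  Joining their
  endpoints to the center along that tree gives a connected subgraph
  with $m\le8R+1$ vertices and $m+1$ edges.  The expected number of
  these is at most $\sum_{m\le8R+1}(n/p)(ep)^mm^4(p/n)^2=n^{-1+o(1)}$.
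\end{proof}

From now on $L$ is as in Lemma \ref{l:good} whenever $G$ is random.  By
(G1) and induction, in a good graph
\begin{align} \label{e:ball}
  d(v)\le L\log n,\qquad |G_{t,v}|\le(L+1)^t\log n,\quad t\ge0.
\end{align}
The next lemma shows that only steps through vertices of small degree
contribute to this exponential growth.  Call $u$ \emph{light} if
$d(u)<2L$.  Let $U_j(v)$ be the set of endpoints of paths
$(v,v_1,\ldots,v_k)$, of any length $k\ge0$, in which $v_i$ is light for
at most $j$ indices $i\ge1$.

\begin{lemma} \label{l:reach}
  In a good graph, $|U_j(v)|\le(2L+2)^{j+1}\log n$ for all $v$ and
  $j\ge0$.
\end{lemma}
\begin{proof}
  Put $U_{-1}(v)=\{v\}$ and $m_j=\max(|U_j(v)|,\log n)$.  Each $U_j(v)$
  is connected.  A light vertex of $U_j(v)$ belongs to $U_{j-1}(v)$ or
  is adjacent to it, so by (G1) there are at most $(L+1)m_{j-1}$ of
  them.  By (G1) again, at most $m_j/2$ vertices of $U_j(v)$ are not
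  light.  Hence either $m_j=\log n$ or $m_j\le(L+1)m_{j-1}+m_j/2$.  In
  both cases $m_j\le(2L+2)m_{j-1}$.
\end{proof}

Let $X=(X_i)$ be the simple random walk from a nonisolated vertex $v$.
We construct the chain so that it follows $X$ until its first jump.
Then
\begin{align} \label{e:H}
  \pr\{\sigma_v>s\mid X\}=e^{-H(s)},\qquad
  H(s)=\sum_{i=0}^{s-1}\log\frac{a(X_i)}{d(X_i)}
  \ge\sum_{i=0}^{s-1}\frac c{a(X_i)}.
\end{align}
Put $\hat a(u)=\min(a(u),b^2)$.

\begin{lemma} \label{l:volume}
  Fix $B,\delta>0$ and assume \eqref{e:c}.  With probability $1-o(1)$,
  uniformly over good graphs and nonisolated $v$, every $s\le2t_n$ with
  $H(s)\le B$ satisfies
  \begin{align} \label{e:volume}
    \sum_{i<s}\log\hat a(X_i)\le\ell+\delta t_n.
  \end{align}
\end{lemma}
\begin{proof}
  As $\hat a(X_i)\ge1$, it suffices to consider the largest
  $s\le2t_n$ with $H(s)\le B$, denoted $s^*$.  Since
  $1/d\le(2/c_0)\,c/(c+d)$ for $d\ge1$, \eqref{e:H} gives
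  \begin{align} \label{e:harm}
    \sum_{i<s^*}1/d(X_i)\le2B/c_0.
  \end{align}
  In particular, $X_i$ is light for at most $4LB/c_0$ indices $i<s^*$.
  By \eqref{e:N}, $X_{s^*}\in U_N(v)$ for large $n$.

  Maintain a nonbacktracking path from $v$ to $X_i$ as follows.  A step
  that reverses the last edge of the current path deletes that edge,
  and any other step is appended.  Let $Q$ be the number of deletions
  in the first $s^*$ steps.  Given $X_0,\ldots,X_i$, the next step is a
  deletion with probability at most $1/d(X_i)$, and the event
  $\{i<s^*\}$ is determined.  So $\mean Q\le2B/c_0$ by \eqref{e:harm},
  and $\pr\{Q>N\}\to0$.

  Suppose $Q\le N$ and \eqref{e:volume} fails at $s^*$.  The path held
  at time $s^*$ is $\omega=(\omega_0,\ldots,\omega_k)$ with $k=s^*-2Q$,
  and there are times $0\le i_0<\cdots<i_{k-1}<k+2N$ such that
  \begin{align} \label{e:times}
    (X_{i_j},X_{i_j+1})=(\omega_j,\omega_{j+1}),\quad 0\le j<k.
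  \end{align}
  These times contribute at most $\sum_{j<k}\log d(\omega_j)+B$ to the
  sum in \eqref{e:volume}, and the other $2Q$ times contribute at most
  $4N\log b=o(t_n)$.  Therefore, for large $n$,
  \begin{align} \label{e:heavy}
    \prod_{j<k}d(\omega_j)\ge e^{\delta t_n/2}\log n.
  \end{align}
  For given $\omega$ and $(i_j)$, the probability of \eqref{e:times} is
  at most $\prod_{j<k}d(\omega_j)^{-1}$, by the Markov property.  In a
  tree or a unicyclic graph, a nonbacktracking path is determined by its
  endpoints, its length, and its direction along the cycle.  By (G2),
  for each $k\le2t_n$ there are thus at most $2|U_N(v)|$ choices of
  $\omega$.  By Lemma \ref{l:reach}, the probability that
  \eqref{e:times} and \eqref{e:heavy} hold for some choice is at most
  \begin{align*}
    \sum_{k\le2t_n}2(2L+2)^{N+1}\binom{k+2N}{2N}e^{-\delta t_n/2}
    =e^{-\delta t_n/2+o(t_n)},
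  \end{align*}
  because $N=o(t_n)$.  This tends to 0.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
  If $v$ is isolated, then $\sigma_v=1$.  Such a vertex is irrelevant
  to \eqref{e:one}, and for a pair containing it the probability in
  \eqref{e:two} tends to 0 by \eqref{e:one}.  So we consider only
  nonisolated vertices.  Put $x_s=(s-t_n)/w_n$.  Fix $B,\bar x,\eps>0$,
  let $I$ be the set of integers $s$ with $|x_s|\le\bar x$, and let
  $s_0=\min I$.  We claim that with probability $1-o(1)$, uniformly in
  $v$,
  \begin{align} \label{e:early}
    H(s_0)\ge e^{x_s}-\eps\quad
    \text{for all } s\in I \text{ with } H(s)\le B.
  \end{align}
  That is, the risk needed to last until $s$ is already incurred before
  the window begins.

  Put $y_i=b/\hat a(X_i)$.  Since $y_i/t_n\le c/a(X_i)+c/b^2$, by
  \eqref{e:H},
  \begin{align} \label{e:ysum}
    t_n^{-1}\sum_{i<s}y_i\le H(s)+2/b,\qquad s\le2t_n.
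  \end{align}
  Let $s\in I$ with $H(s)\le B$, and suppose \eqref{e:volume} holds.  As
  $s\log b-\ell=x_st_n$, we get
  $\sum_{i<s}\log y_i\ge(x_s-\delta)t_n$.  If $m=s-s_0$ is positive,
  then by concavity, \eqref{e:ysum}, and $m\le2\bar xw_n=o(t_n)$,
  \begin{align*}
    \sum_{s_0\le i<s}\log y_i\le m\log\frac{(B+1)t_n}m=o(t_n).
  \end{align*}
  Hence $\sum_{i<s_0}\log y_i\ge(x_s-\delta-o(1))t_n$.  Since
  $s_0\sim t_n$, the inequality of arithmetic and geometric means and
  \eqref{e:ysum} yield $H(s_0)\ge e^{x_s-\delta}-o(1)$, uniformly in
  $s$.  Taking $\delta$ small in Lemma \ref{l:volume} proves the claim.

  Let $\bar x=|x|+1$ and $s=\lfloor t_n+xw_n\rfloor$.  Under
  \eqref{e:early}, $H(s)\ge\min(B,e^{x_s}-\eps)$.  Then \eqref{e:one}
  follows from \eqref{e:H} by letting $B\toi$ and $\eps\to0$.

  For \eqref{e:two}, write $\sigma=\sigma_u$ and $\sigma'=\sigma'_v$.
  Fix $\xi>|x|$ and let $\bar x=3\xi+1$.  By \eqref{e:H},
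  $\pr\{H(\sigma-1)>B\}\le e^{-B}$.  So, outside an event of probability
  at most $2\exp(-e^\xi)+2e^{-B}+o(1)$, we have $x_\sigma\le\xi$,
  $H(\sigma-1)\le B$ and \eqref{e:early}, and likewise for the second
  walk.  If in addition $x_\sigma+x_{\sigma'}>2x$, then both $\sigma-1$
  and $\sigma'-1$ lie in $I$.  Consequently $\sigma,\sigma'>s_0$ and, by
  \eqref{e:early} and convexity,
  \begin{align*}
    H(s_0)+H'(s_0)\ge h:=2e^{x-1/w_n}-2\eps.
  \end{align*}
  Conditioning on both walks and using \eqref{e:H}, these two
  conclusions hold together with probability at most $e^{-h}$.  Let
  $n\toi$, and then $\xi,B\toi$ and $\eps\to0$.
\end{proof}

\section{Convergence of the distances} \label{s:conv}
To pass from survival to mixing, we need to know what happens after a
jump.  Let $\nu$ be the uniform distribution and $\phi=\bar a/a$ its
density relative to $\pi$.  By reversibility, $\nu M_n^s$ has density
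$M_n^s\phi$.  Put
\begin{align*}
  \eta_s=\|M_n^s\phi-1\|_{L^2(\pi)},
\end{align*}
which is nonincreasing in $s$.  Conditioning on the first jump gives
\begin{align} \label{e:first}
  \|M_n^t(v,\cdot)-\pi\|_{\rm TV}
  \le\pr\{\sigma_v>t\}+\sum_{i=1}^t\pr\{\sigma_v=i\}\min(1,\eta_{t-i}).
\end{align}
In particular,
\begin{align} \label{e:split}
  \Delta_n(t)\le S_{t-s}^*+\eta_s,\qquad 0\le s\le t.
\end{align}

\begin{lemma} \label{l:eta}
  Fix $p>0$.  There are $C,\gamma>0$ such that w.h.p., for all $c>0$,
  \begin{align*}
    \bar a/c\le C/c_0,\qquad \sum_{s\ge0}\eta_s^2\le C/c_0,\qquad
    \eta_s\le Ce^{-\gamma c_0s}\quad\text{for } s\ge1/c_0.
  \end{align*}
\end{lemma}
\begin{proof}
  Put $\alpha=1/\tau_{1/k_p}-1>0$.  By (C2) with $c=1$, w.h.p.\
  $(1+\alpha)|f^\top A_nf|\le\sum(d(v)+1)f(v)^2$ for all real $f$.  Also
  $|f^\top A_nf|\le\sum d(v)f(v)^2$.  Averaging these with weights $c_0$
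  and $1-c_0$ gives $\sr(K_n)\le1/(1+\alpha c_0)$ for all $c$.  Let
  $\gamma=\min(\log(1+\alpha),p/4)$.  Then by (C1),
  $\sev(M_n)\le e^{-\gamma c_0}$.

  W.h.p.\ the average degree is at most $2p$, and the fraction $q_0$ of
  isolated vertices, which tends to $e^{-p}$, is at most
  $e^{-2\gamma}$.  Then $\eta_0^2\le\max\phi\le\bar a/c\le(1+2p)/c_0$.
  Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the restriction of
  $\phi$ to the isolated vertices.  We have $M_n\phi_0=q_0\phi$, while
  $\phi_1$ is bounded by $1+2p$ and has mean $1-q_0$ under $\pi$.  Thus
  \begin{align*}
    M_n^s\phi-1=q_0(M_n^{s-1}\phi-1)+M_n^s(\phi_1-(1-q_0)),
  \end{align*}
  so $\eta_s\le e^{-2\gamma}\eta_{s-1}+(1+2p)e^{-\gamma c_0s}$.
  Iterating, $\eta_s\le C(c_0^{-1/2}e^{-2\gamma s}+e^{-\gamma c_0s})$.
  This gives the remaining two bounds, the last because
  $c_0^{-1/2}\le\sqrt s$ for $s\ge1/c_0$.
\end{proof}

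For separation, we use the last jump as well as the first.  Define
$g(s)=0$ for $s<0$, $g(0)=\bar a/c$, and
$g(s)=\langle\phi,M_n^{s-1}\phi\rangle_\pi$ for $s\ge1$.  Since $M_n$ is
self-adjoint in $L^2(\pi)$,
\begin{align} \label{e:g}
  |g(s)-1|\le\eta^2_{\lfloor(s-1)/2\rfloor},\qquad s\ge1.
\end{align}

\begin{lemma} \label{l:renewal}
  For all $u$, $v$ and $t\ge0$,
  \begin{align*}
    M_n^t(u,v)=K_n^t(u,v)+\pi(v)\mean g(t+1-\sigma_u-\sigma'_v).
  \end{align*}
\end{lemma}
\begin{proof}
  The first term accounts for trajectories with no jump.  Otherwise,
  let the first jump be at step $i$ and the last at step $t+1-j$, where
  $i,j\ge1$.  The jump probability at $w$ is $(c/\bar a)\phi(w)$, so
  given a jump at some step, there is a jump $s\ge0$ steps later with
  probability $(c/\bar a)g(s)$.  The pair $(i,j)$ therefore contributes
  \begin{align*}
    \pr\{\sigma_u=i\}\,(c/\bar a)\,g(t+1-i-j)\,(\nu K_n^{j-1})(v).
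  \end{align*}
  As $a(w)K_n^{j-1}(w,v)=a(v)K_n^{j-1}(v,w)$,
  \begin{align*}
    (\nu K_n^{j-1})(v)=\frac{a(v)}{cn}\sum_wK_n^{j-1}(v,w)\frac c{a(w)}
    =(\bar a/c)\,\pi(v)\pr\{\sigma_v=j\}.
  \end{align*}
  Summing over $i$ and $j$ gives the identity.
\end{proof}

\begin{lemma} \label{l:comp}
  Fix $p>0$ and let $F_n$ be trees with $|F_n|\le\ell^{-2}\log n$.  Then
  w.h.p.\ at least two components of $G$ are isomorphic to $F_n$.
\end{lemma}
\begin{proof}
  Let $m=|F_n|$ and let $Y$ count such components.  As
  $m\log m=o(\log n)$,
  \begin{align*}
    \mean Y\ge(n/m)^m(p/n)^{m-1}(1-p/n)^{mn}=n^{1-o(1)}.
  \end{align*}
  Distinct components are disjoint, and the conditions imposed by two of
  them overlap only in the absence of $m^2$ edges.  So
  $\mean[Y(Y-1)]\le(1-p/n)^{-m^2}(\mean Y)^2\sim(\mean Y)^2$, and
  Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cutoff}]
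  Let $t=\lfloor t_n+xw_n\rfloor$.  Then $ct\sim b$ and
  $\ell/t=\log b-x+o(1)$, so
  \begin{align} \label{e:scale}
    ct(\log n)^{-1/t}\to e^x.
  \end{align}
  The distances and their claimed approximations are nonincreasing in
  time and take values in $[0,1]$, and the limits in \eqref{e:profile}
  decrease continuously from 1 to 0.  Hence the two forms of the theorem
  are equivalent, and we prove \eqref{e:profile}.

  W.h.p.\ $G$ is good and satisfies Lemma \ref{l:eta}, in which case
  $\eta_N\to0$ by \eqref{e:N}.  By \eqref{e:split},
  $\Delta_n(t)\le S_{t-N}^*+\eta_N$.  By Lemma \ref{l:renewal},
  \eqref{e:g} and $g\ge0$,
  \begin{align*}
    \sep_n(2t)\le\max_{u,v}\pr\{\sigma_u+\sigma'_v>2t-2N\}+\eta_N^2.
  \end{align*}
  Since $N=o(w_n)$, Proposition \ref{p:upper} gives both upper bounds.

  For the lower bounds, let
  $m=\lfloor(\frac12\ell^{-2}\log n)^{1/t}\rfloor$.  As
  $t\gg\sqrt\ell$, we have $m\sim(\log n)^{1/t}\sim be^{-x}$, so
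  $ct/m\to e^x$ by \eqref{e:scale}.  The complete $m$-ary tree of depth
  $t$ has at most $2m^t\le\ell^{-2}\log n$ vertices.  By Lemma
  \ref{l:comp}, w.h.p.\ two components of $G$ are copies of it.  Let $u$
  and $v$ be their roots.  Every vertex of depth less than $t$ has
  degree at least $m$, so for either root,
  \begin{align} \label{e:trap}
    \pr\{\sigma_v>t\}\ge e^{-ct/m},\qquad
    \pr\{\sigma_v=i\}\le c/m\quad\text{for } i\le t.
  \end{align}
  The component of $v$ has $\pi$-measure $o(1)$, and the chain cannot
  leave it without a jump.  Thus $\Delta_n(t)\ge e^{-ct/m}-o(1)$.

  If $\sigma_u+\sigma'_v\le2t+1$, then one of the two terms is at most
  $t$.  So by \eqref{e:trap}, $\pr\{\sigma_u+\sigma'_v=k\}\le2c/m$ for
  each $k\le2t+1$.  Since $K_n^{2t}(u,v)=0$, Lemmas \ref{l:eta} and
  \ref{l:renewal} and \eqref{e:g} yield
  \begin{align*}
    \frac{M_n^{2t}(u,v)}{\pi(v)}
    \le\pr\{\sigma_u+\sigma'_v\le2t+1\}+\frac{2c}m\sum_{s\ge0}|g(s)-1|
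    \le1-e^{-2ct/m}+\frac{Cc}{mc_0}.
  \end{align*}
  The last term is $O(1/(c_0t_n))=o(1)$, which completes the proof.
\end{proof}

The first condition in \eqref{e:c} cannot be weakened.

\begin{prop} \label{p:nocutoff}
  Fix $p>0$ and suppose $c=c_n>0$ with $c\ell$ bounded.  Then there is
  $C$ such that w.h.p.\ $\Delta_n(\lceil C/c\rceil)\le1/4$ and
  $\Delta_n(t)\ge e^{-ct}/2$ for all $t$.  In particular, there is no
  total variation cutoff.
\end{prop}
\begin{proof}
  W.h.p.\ some component of $G$ is a single edge.  The vector equal to
  $\pm1$ at its endpoints and 0 elsewhere is an eigenvector of $M_n$
  with eigenvalue $-1/(1+c)$.  The lower bound follows from
  \eqref{e:standard}.

  Put $h=\lceil\ell\rceil$.  There is $B$ such that, for all large $n$
  and all good graphs, $S_h^*\le1/2$ when the parameter $c$ is set to
  $B/\ell$.  Otherwise, for each $j\ge1$ we could find a good graph with
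  $\ell\ge j$ on which $S_h^*>1/2$ at $c=j/\ell$.  This sequence
  satisfies \eqref{e:c} and contradicts \eqref{e:one} with $x=0$, since
  $t_n=o(\ell)$.  For nonisolated $v$,
  $S_h(G,v)=\mean\prod_{i<h}(1+c/d(X_i))^{-1}$ is decreasing and convex
  in $c$ and equals 1 at $c=0$.  We may therefore enlarge $B$ so that
  $c_n\ell\le B$, and conclude that $S_h^*\le1-c_n\ell/(2B)$ at $c=c_n$.
  Let $t=h\lceil B'/(c\ell)\rceil=O(1/c)$.  If the constant $B'$ is
  large, then w.h.p.\ $S_t^*\le1/8$ by \eqref{e:submult} and
  $\eta_t\le1/8$ by Lemma \ref{l:eta}.  Then $\Delta_n(2t)\le1/4$ by
  \eqref{e:split}.
\end{proof}

\section{Decay rate on the Galton-Watson tree} \label{s:tree}
In the rest of the note, $c>0$ and $p>0$ are fixed and
$r=\sqrt{1+c}=1/\tau_c$.  Let $T$ be a Galton-Watson tree with root
$\rt$ and Poisson offspring distribution of mean $p$.  The probability
that the killed walk on $T$ \emph{returns} to the root gives the
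limiting spectral moments of $M_n$, and its mean decays at rate $\tau_c$
for every $p$ \cite{chi}.  For mixing, what matters is the probability
that the walk \emph{survives}.  Define
\begin{align*}
  \theta=\theta(p,c)=\limsup_{t\toi}\,[\mean S_t(T,\rt)]^{1/t},\qquad
  W=W(z)=\sum_{t\ge0}z^tS_t(T,\rt).
\end{align*}

\begin{prop} \label{p:tree}
  {\rm(a)} If $p\le r$, then $\theta=\tau_c$.  If $p>r$, then
  $\theta>\tau_c$.

  {\rm(b)} If $1\le z<1/\theta$, then $\mean e^{\delta W}<\infty$ for
  some $\delta>0$.
\end{prop}

The location of the threshold can be anticipated from work on spectral
clustering.  As noted in \cite{dct}, $\tau_c$ is an eigenvalue of $K_n$
exactly when the Bethe Hessian $D_n-rA_n$ is singular.  By the
Ihara-Bass formula, this means that $r$ is an eigenvalue of the
nonbacktracking matrix, whose leading eigenvalue tends to $p$ if $p>1$
\cite{blm}; see \cite{dm} for recent results at $r=\sqrt p$.  The proof
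below works on the tree and does not use these results.

Let $1\le z\le r$.  Denote by $|v|$ the generation of $v$, by $T^v$ the
subtree of $v$ and its descendants, and by $T_m$ the tree cut at
generation $m$.  Sums over $w$ will run over the children of $v$.  For
$v\ne\rt$, let
\begin{align*}
  \zeta_v=\sum_{t\ge1}z^t\pr\{\text{the killed walk from $v$ first hits
    the parent of $v$ at step } t\mid T\}.
\end{align*}
This is a function of $T^v$, and we define $\zeta_\rt$ as the same
function of $T$.  For $|v|\le m$, define $\zeta_v^{(m)}$ by counting
only paths that avoid generation $m$.  It depends only on $T_m$,
vanishes if $|v|=m$, and increases to $\zeta_v$ as $m\toi$.  Put
$y_v=1-z\zeta_v$.  Decomposing a path into excursions below $v$ gives
\begin{align} \label{e:rec}
  \zeta_v=\frac z{r^2+\sum_wy_w}\le\frac z{r^2},\qquad
  y_v=\frac{\zeta_v}z\Big(r^2-z^2+\sum_wy_w\Big)\in[0,1].
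\end{align}
Indeed, the recursion and the bound hold for $\zeta^{(m)}$ by induction
toward the root, and they pass to the limit.  If $\tilde\zeta$ also
satisfies the recursion at $v$, then
\begin{align} \label{e:diff}
  \zeta_v-\tilde\zeta_v
  =\zeta_v\tilde\zeta_v\sum_w(\zeta_w-\tilde\zeta_w).
\end{align}
Let $\Pi_u$ be the product of $\zeta_v$ over the strict ancestors $v$ of
$u$, with $\Pi_\rt=1$, and put
\begin{align*}
  Z_k=\sum_{|u|=k}\Pi_u,\qquad V=\sum_{k\ge0}Z_k.
\end{align*}

\begin{lemma} \label{l:cascade}
  Let $1\le z\le r$.  Then
  \begin{gather}
    (V-1)/z\le W\le2(1+1/c)V, \label{e:WV}\\
    \mean Z_{k+l}\ge e^{-1/c}\mean Z_k\mean Z_l,\qquad k,l\ge0.
    \label{e:super}
  \end{gather}
  If $z<r$, there is a nonrandom $C_z$ such that
  $\Pi_u\le C_z\Pi_u^{(m)}$ for all $m$ and all $|u|=m$, where
  $\Pi_u^{(m)}$ is formed from $\zeta^{(m)}$ in place of $\zeta$.
\end{lemma}
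\begin{proof}
  Put $Y=\sum_{|v|=1}y_v$.  By decomposition into excursions,
  $\sum_tz^tK_T^t(\rt,\rt)=a(\rt)/(c+Y)$.  A path from $u$ to $\rt$
  hits the ancestors of $u$ in turn, so
  $\sum_tz^tK_T^t(u,\rt)$ is $\zeta_u\Pi_u/\zeta_\rt$ times this
  quantity.  By reversibility and $\zeta_\rt=z/(r^2+Y)$,
  \begin{align*}
    W=\frac{r^2+Y}{z(c+Y)}\sum_ua(u)\zeta_u\Pi_u.
  \end{align*}
  The difference between $a(u)$ and the number of children of $u$ lies
  in $[0,r^2]$, and $r^2\zeta_u\le z$.  So the sum is between $V-1$ and
  $V-1+zV$, giving \eqref{e:WV}.

  For $|u|=k$, replace $\zeta_u$ by 0 and use \eqref{e:rec} to recompute
  the values at its ancestors.  Denote the new values by $\tilde\zeta$
  and their product by $\tilde\Pi_u\le\Pi_u$.  All values are at most
  $1/r$.  So by \eqref{e:diff} and induction, the ancestor $v$ at
  distance $j\ge1$ from $u$ has $\zeta_v-\tilde\zeta_v\le r^{-2j-1}$ and
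  $\zeta_v/\tilde\zeta_v\le1+r^{-2j}$.  Hence
  $\Pi_u\le e^{1/c}\tilde\Pi_u$.  Now
  $Z_{k+l}\ge\sum_{|u|=k}\tilde\Pi_uZ_l(T^u)$ and, given $T_k$,
  $\tilde\Pi_u$ is independent of $T^u$.  This yields \eqref{e:super}.

  Finally, let $\kappa=z^2/r^2<1$, so that $z\zeta_v\le\kappa$ and
  $y_v\ge1-\kappa$.  We show by induction on $j=m-|v|$ that
  $\zeta_v-\zeta_v^{(m)}\le\kappa^jy_v/(1-\kappa)$.  This is clear for
  $j=0$.  For $j\ge1$, \eqref{e:diff} and \eqref{e:rec} give
  \begin{align*}
    \frac{\zeta_v}{\zeta_v^{(m)}}-1
    \le\frac{\kappa^{j-1}}{1-\kappa}\,\zeta_v\sum_wy_w
    \le\frac{z\kappa^{j-1}}{1-\kappa}\,y_v,
  \end{align*}
  and multiplying by $\zeta_v^{(m)}\le\kappa/z$ completes the induction.
  By the same display, we can take $C_z=\exp\{z/(1-\kappa)^2\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:tree}]
  (a) We first use stars, as in \cite{chi}.  With positive probability,
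  $T$ consists of the root and $s$ leaves, in which case
  \begin{align} \label{e:star}
    S_t(T,\rt)=K_T^t(\rt,\rt)=[\tau_c\sqrt{s/(s+c)}\,]^t
    \quad\text{for even } t.
  \end{align}
  Letting $s\toi$ gives $\theta\ge\tau_c$.  If $p\le r$ and $z<r$, then
  $\mean Z_k\le(pz/r^2)^k$ is summable.  By \eqref{e:WV},
  $\mean W<\infty$, so $\theta\le1/z$.  Thus $\theta=\tau_c$.

  Let $p>r$ and first take $z=r$.  Then \eqref{e:rec} becomes
  $y_v=r^{-1}\zeta_v\sum_wy_w$, which is the conductance recursion for
  the biased random walk of \cite{lyons}.  Iterating it,
  \begin{align*}
    y_\rt=r^{-k}\sum_{|u|=k}\Pi_uy_u\le r^{-k}Z_k.
  \end{align*}
  If $\mean y_\rt>0$, this shows that $\mean Z_k\toi$.  If
  $\mean y_\rt=0$, then almost surely every $\zeta_v$ equals $1/r$, and
  again $\mean Z_k=(p/r)^k\toi$.  Choose $k$ with $\mean Z_k>e^{1/c}$.
  By monotone convergence, the inequality still holds for some $z<r$.
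  For this $z$, \eqref{e:super} gives $\mean Z_{jk}\ge1$ for all $j$.
  Then $\mean W=\infty$ by \eqref{e:WV}, so $\theta\ge1/z>\tau_c$.

  (b) Here $z<r$ and $\mean W<\infty$, so $\mean Z_m\to0$.  Fix $m$ with
  $C_zr^{-m}\le1$ and $C_z\mean Z_m\le1/2$.  For $|u|=m$, put
  $\beta_u=C_z\Pi_u^{(m)}$.  These are functions of $T_m$ with
  $\Pi_u\le\beta_u\le1$ and $\mean\sum\beta_u\le1/2$.  The partial sums
  $V_j=\sum_{k<jm}Z_k$ satisfy $V_0=0$ and
  \begin{align} \label{e:Vj}
    V_{j+1}\le|T_m|+\sum_{|u|=m}\beta_uV_j(T^u).
  \end{align}
  Let $\Lambda=4\mean|T_m|$ and $\xi=|T_m|+\Lambda\sum\beta_u$.  Then
  $\mean\xi\le3\Lambda/4$.  Also $\xi\le(1+\Lambda)|T_m|$, which has
  finite exponential moments because the offspring distribution is
  Poisson.  So there is $\delta_0>0$ with
  $\mean e^{\delta\xi}\le e^{\Lambda\delta}$ for all
  $\delta\in[0,\delta_0]$.  Suppose
  $\mean e^{\delta V_j}\le e^{\Lambda\delta}$ on this interval.  Given
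  $T_m$, the $T^u$ in \eqref{e:Vj} are independent copies of $T$, and
  $\delta\beta_u\le\delta_0$.  Hence
  $\mean e^{\delta V_{j+1}}\le\mean e^{\delta\xi}\le e^{\Lambda\delta}$.
  By induction and monotone convergence,
  $\mean e^{\delta_0V}<\infty$, and (b) follows from \eqref{e:WV}.
\end{proof}

\section{Rate of mixing after the cutoff} \label{s:rate}
We now show that $\theta$ is the rate at which the chain mixes, even
from the worst initial state.

\begin{theorem} \label{t:rate}
  Fix $c>0$ and $p>0$.  Then $p/(p+c)\le\theta<1$.  If $t=t(n)$
  satisfies $t/\log\log n\toi$ and $t/\log n\to0$, then
  \begin{align*}
    \Delta_n(t)^{1/t}\to\theta\quad\text{in probability}.
  \end{align*}
  The limit equals $\tau_c$ if and only if $p\le\sqrt{1+c}$, and in that
  case the condition $t/\log n\to0$ can be dropped.
\end{theorem}

In particular, for given $c$, this rate tends to 1 as $p\toi$, although
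the edge of the limiting spectral distribution stays at $\tau_c$.

\begin{lemma} \label{l:uniform}
  We have $\theta<1$.  For each $\eps>0$, w.h.p.\
  $|\sr(K_n)-\theta|\le\eps$ and
  \begin{align} \label{e:uniform}
    S_t^*\le(\log n)^2(\theta+\eps)^t\quad\text{for all } t\ge0.
  \end{align}
\end{lemma}
\begin{proof}
  For fixed $t$, $S_t(G,v)$ is a bounded function of the rooted ball
  $G_{t,v}$.  Since $G$ converges locally in probability to $T$
  (\cite{hofstad}, Chapter 2),
  $n^{-1}\sum_vS_t(G,v)\to\mean S_t(T,\rt)$ in probability.  The left
  side equals $\langle\phi,K_n^t1\rangle_\pi\le(\bar a/c)\sr(K_n)^t$,
  and $\bar a\to c+p$.  Choosing a suitable large $t$ shows that
  $\sr(K_n)\ge\theta-\eps$ w.h.p.  By (C2), $\theta<1$.  The upper bound
  on $\sr(K_n)$ follows from \eqref{e:uniform} and \eqref{e:submult} by
  letting $t\toi$, so it remains to prove \eqref{e:uniform}.

  Fix $z\in(1,1/\theta)$ with $1/z<\theta+\eps$, and recall
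  $R=\lceil\ell^2\rceil$.  Given $B$, call a graph $G'$ on the $n$
  vertices \emph{slow} if there is $v$ such that $G'_{R,v}$ is a tree
  with at most $n^{1/3}$ vertices and $S_j(G',v)>Bz^{-j}\log n$ for some
  $j\le R$.  Let $F$ be a rooted tree of height at most $R$ with
  $m\le n^{1/3}$ vertices, of which $m'$ have depth less than $R$, and
  with $\mathrm{aut}(F)$ root-preserving automorphisms.  For large $n$,
  \begin{align*}
    \pr\{G_{R,v}\cong F\}
    \le\frac{p^{m-1}(1-p/n)^{m'(n-m)}}{\mathrm{aut}(F)}
    \le\frac{2p^{m-1}\exp(-pm')}{\mathrm{aut}(F)}
    =2\pr\{T_R\cong F\}.
  \end{align*}
  By Proposition \ref{p:tree}(b), we can choose $B$ so that
  $\pr\{G\text{ is slow}\}\le2n\pr\{W>B\log n\}\le n^{-2}$.  For any
  pair $e$ of vertices, the probability that $e$ is an edge and $G-e$ is
  slow is at most $p/(n-p)$ times the probability that $G$ is slow.
  Summing over $e$, w.h.p.\ $G$ is good and neither $G$ nor any $G-e$ is
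  slow.  Assume this.  By \eqref{e:ball}, all balls of radius $R$ in
  these graphs have at most $n^{1/3}$ vertices.

  Let $v$ be a vertex and $j\le R$.  If $F=G_{2R,v}$ is a tree, then
  $S_j(G,v)\le Bz^{-j}\log n$.  Otherwise let $e$ be an edge of its
  unique cycle.  Splitting a path at its last visit to an endpoint of
  $e$, and using $K_G\le K_{G-e}$ on all other edges,
  \begin{align*}
    S_j(G,v)\le S_j(G-e,v)
    +\sum_{i=0}^j\sum_{u\in e}K_n^i(v,u)\,S_{j-i}(G-e,u).
  \end{align*}
  If $u$ is within distance $R$ of $v$, its ball of radius $R$ in $G-e$
  is contained in the tree $F-e$, so
  $S_{j-i}(G-e,u)\le Bz^{i-j}\log n$.  This also covers the first term.
  The matrix $K_F$ is conjugate to a symmetric one through the diagonal
  matrix of $\sqrt a$.  So by (C3), \eqref{e:ball} and $\tau_c\le1/z$,
  \begin{align*}
    K_n^i(v,u)=K_F^i(v,u)\le\sqrt{a(u)/a(v)}\;\tau_c^i
    \le Cz^{-i}\sqrt{\log n}.
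  \end{align*}
  Altogether, $S_j^*\le CR(\log n)^{3/2}z^{-j}\le(\log n)^2z^{-j}$ for
  $j\le R$ and large $n$.  By \eqref{e:submult},
  $S_t^*\le(\log n)^{2+2t/R}z^{-t}$ for all $t$.  Since
  $(\log n)^{2/R}\to1$, \eqref{e:uniform} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
  Since $\sr(K_n)\ge\langle1,K_n1\rangle_\pi=1-c/\bar a$, Lemma
  \ref{l:uniform} gives $p/(p+c)\le\theta<1$.  Let $0<\eps<\theta$.  By
  (C1) and Lemmas \ref{l:eta} and \ref{l:uniform}, w.h.p.\
  $\eta_s\le\eta_0\sev(M_n)^s\le C(\theta+\eps)^s$ for all $s$.
  Inserting this and $\pr\{\sigma_v=i\}\le S_{i-1}^*$ into
  \eqref{e:first},
  \begin{align*}
    \Delta_n(t)\le C(t+1)(\log n)^2(\theta+\eps)^t
    \quad\text{for all } t.
  \end{align*}
  This gives the upper bound whenever $t/\ell\toi$.

  A chain that has not jumped by step $t$ is still in $G_{t,v}$.  For
  $t=o(\log n)$, this ball has $\pi$-measure at most $n^{-1+o(1)}$ by
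  \eqref{e:ball}.  So by \eqref{e:submult} and Lemma \ref{l:uniform},
  w.h.p.
  \begin{align*}
    \Delta_n(t)\ge S_t^*-n^{-1+o(1)}\ge\tfrac12(\theta-\eps)^t,
  \end{align*}
  because $(\theta-\eps)^t=n^{-o(1)}$.  The criterion for
  $\theta=\tau_c$ is Proposition \ref{p:tree}(a).  When it holds,
  \eqref{e:standard} and (C2) give the lower bound for all $t$.
\end{proof}

The theorem also identifies distances for which $c$ does tune the
leading order of the mixing time.

\begin{cor}
  Fix $c>0$, $0<p\le\sqrt{1+c}$, $q\in(1,\infty]$ and $\delta>0$.  The
  smallest $t$ such that
  $\max_v\|M_n^t(v,\cdot)/\pi-1\|_{L^q(\pi)}\le\delta$, divided by
  $\log n$, converges in probability to $2(1-1/q)/\log(1+c)$.
\end{cor}
\begin{proof}
  The distance is nonincreasing in $t$, so it suffices to consider even
  $t$ of order $\log n$.  By Theorem \ref{t:rate}, the $L^1$ norm is at
  most $n^{o(1)}\tau_c^t$.  By \eqref{e:standard}, (C1) and Lemma
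  \ref{l:uniform}, the $L^\infty$ norm is at most $n^{1+o(1)}\tau_c^t$.
  Hence the $L^q$ norm is at most $n^{1-1/q+o(1)}\tau_c^t$.  On the
  other hand, by Lemma \ref{l:comp}, for each fixed $s$ some component
  is w.h.p.\ a star with $s$ leaves.  At its center $v$, the norm is at
  least $\pi(v)^{1/q-1}K_n^t(v,v)-1$, where $\pi(v)=O(1/n)$ and
  $K_n^t(v,v)$ is given by \eqref{e:star}.  Letting $s\toi$ gives the
  matching lower bound on the time.
\end{proof}

Two ranges of $t$ are not resolved here.  When $t$ is of order
$\log\log n$, Theorem \ref{t:cutoff} shows that $\Delta_n(t)\to0$ but
does not give its size.  When $p>\sqrt{1+c}$ and $t$ is of order
$\log n$ or larger, we have only shown that $\theta$ is an upper bound
on the rate.

\begin{small}
\begin{thebibliography}{99}
\bibitem{ab} K.~Avrachenkov and I.~Bogdanov.  Analysis of relaxation
  time in random walk with jumps.  arXiv:1805.03260, 2018.
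\bibitem{art} K.~Avrachenkov, B.~Ribeiro and D.~Towsley.  Improving
  random walk estimation accuracy with uniform restarts.  In
  \emph{Algorithms and Models for the Web-Graph}, 98--109, 2010.
\bibitem{bkw} I.~Benjamini, G.~Kozma and N.~Wormald.  The mixing time of
  the giant component of a random graph.  \emph{Random Structures
  Algorithms} 45, 2014.
\bibitem{blps} N.~Berestycki, E.~Lubetzky, Y.~Peres and A.~Sly.  Random
  walks on the random graph.  \emph{Ann. Probab.} 46, 456--490, 2018.
\bibitem{bcs} C.~Bordenave, P.~Caputo and J.~Salez.  Random walk on
  sparse random digraphs.  \emph{Probab. Theory Related Fields} 170,
  2018.
\bibitem{blm} C.~Bordenave, M.~Lelarge and L.~Massouli\'e.
  Nonbacktracking spectrum of random graphs: community detection and
  nonregular Ramanujan graphs.  \emph{Ann. Probab.} 46, 1--71, 2018.
\bibitem{cq} P.~Caputo and M.~Quattropani.  Mixing time of PageRank
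  surfers on sparse random digraphs.  arXiv:1905.04993, 2019.
\bibitem{chi} Z.~Chi.  Random reversible Markov matrices with tunable
  extremal eigenvalues.  \emph{Ann. Appl. Probab.} 26, 2016.
  arXiv:1505.02086.
\bibitem{dct} L.~Dall'Amico, R.~Couillet and N.~Tremblay.  Optimal
  Laplacian regularization for sparse spectral community detection.
  arXiv:1912.01419, 2019.
\bibitem{dm} D.~Dong and T.~McKenzie.  The Bethe-Hessian down to the
  percolation threshold.  arXiv:2608.16672, 2026.
\bibitem{fr} N.~Fountoulakis and B.~Reed.  The evolution of the mixing
  rate of a simple random walk on the giant component of a random graph.
  \emph{Random Structures Algorithms} 33, 2008.
\bibitem{hlp} J.~Hermon, H.~Lacoin and Y.~Peres.  Total variation and
  separation cutoffs are not equivalent and neither one implies the
  other.  \emph{Electron. J. Probab.} 21, 2016.
\bibitem{hofstad} R.~van der Hofstad.  \emph{Random Graphs and Complex
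  Networks}, Volume 2.  Cambridge University Press, 2024.
\bibitem{lp} D.~A.~Levin and Y.~Peres.  \emph{Markov Chains and Mixing
  Times}, 2nd edition.  American Mathematical Society, 2017.
\bibitem{lyons} R.~Lyons.  Random walks and percolation on trees.
  \emph{Ann. Probab.} 18, 931--958, 1990.
\bibitem{vs} D.~Vial and V.~Subramanian.  Restart perturbations for
  reversible Markov chains: trichotomy and pre-cutoff equivalence.
  arXiv:1907.02926, 2019.
\end{thebibliography}
\end{small}

\end{document}
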